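# Subsidization Competition: Exact Conditions for Uniqueness and Revenue Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In Ma's model of subsidization competition, Content Providers (CPs) that share a congested access network pay part of their users' usage fees, up to a regulatory cap. Ma showed that the equilibrium is unique if the negated marginal utilities form a P-function. He also showed that a higher cap locally raises the revenue of the Internet Service Provider (ISP) if, in addition, the marginal utilities are off-diagonally monotone. The first hypothesis fails in the numerical market of that paper, and the second can fail with exponential demand.

We replace both by conditions on the primitives. We consider smooth throughput functions and regular markets, which include all markets with log-concave demands. We give explicit inequalities on pairs of throughput functions that hold if and only if every regular market on the network has a unique equilibrium. The same inequalities hold if and only if, in every such market, a higher cap never lowers the ISP's revenue at a fixed price. For per-user throughputs $\exp(-\beta_i\theta^{k_i})$ at load $\theta$, they reduce to $\sqrt{k_{\max}}-\sqrt{k_{\min}}\le 2$. Under these conditions, we also determine the worst-case effect of deregulation on welfare.

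## 1. Introduction

Sponsored data lets CPs pay for traffic that an access ISP would otherwise bill to end-users. Ma [1] proposed a neutral version of this practice, in which every CP may subsidize its users by up to $q$ per unit of traffic. A subsidy attracts users, whose traffic then congests the link that all CPs share. The case for the proposal rests on two predictions: the resulting game has a single equilibrium, and relaxing the cap raises the ISP's revenue.

In [1], both predictions are conditional on properties of the marginal utilities $u_i=\partial U_i/\partial s_i$, where $s_i$ is the subsidy of CP $i$ and $U_i$ is its utility. Uniqueness [1, Theorem 4] assumes that

$$\text{for all }\mathbf s\ne\mathbf s'\text{ there is an } i \text{ with }\ (s_i'-s_i)\big(u_i(\mathbf s')-u_i(\mathbf s)\big)<0.\tag{P}$$

The deregulation result [1, Corollary 1] is local. It assumes (P) near the equilibrium, together with off-diagonal monotonicity, $\partial u_i/\partial s_j\ge0$ for $i\ne j$. These hypotheses are hard to check, because $u_i$ depends on an implicitly defined congestion level. They are also restrictive (Examples 1 and 2).

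We determine exactly which networks support the two predictions in all regular markets. Regularity is a monotone-elasticity condition on each CP's own demand, and log-concavity implies it. Section 3 studies the physical system, Section 4 the game, and Section 5 revenue and welfare. Section 6 discusses limitations, and the Appendix contains the proofs. Our analytical results are as follows.

- We compute all principal minors of the matrix of congestion effects in closed form. They are always nonnegative exactly when a pairwise condition, *compatibility*, holds (Theorem 1).
- Compatibility is necessary and sufficient for uniqueness in all regular markets, and also for revenue to be monotone in the cap in all regular markets (Theorem 2).
- On any network, compatible or not, regularity can replace off-diagonal monotonicity in Ma's conclusions on utilization and revenue (Theorem 3).

For regular markets under a fixed access price, they have the following policy implications.

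- On a compatible network, revenue rises strictly with the cap until the cap stops binding (Theorem 4), even though some CPs may cut their subsidies.
- With incompatible throughput functions, revenue can fall along a smooth path of strict equilibria (Theorem 5).
- On a compatible network, deregulation never lowers welfare if the CPs differ only in their profitabilities $v_i$. In general, the worst-case welfare ratio is $v_{\min}/v_{\max}$ (Theorem 6).

## 2. Related Work

### 2.1 Sponsored Data and Congestion Pricing

The model, the first-order equilibrium conditions and the use of P-functions in this game are due to Ma [1]. Wang, Ma and Xu [2] use a related congestion model and its elasticities to study an ISP's two-sided prices. Xiong et al. [3] obtain uniqueness through diagonal strict concavity in a game between one CP and one network operator. All-or-nothing sponsorship is studied in [4, 5]. We are not aware of an earlier necessary and sufficient condition for the subsidization game.

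### 2.2 Uniqueness in Price Competition

If every CP's per-user throughput is $1-\theta$, the game becomes price competition under attraction demand. Uniqueness in that setting is known: see Milgrom and Roberts [6] for logit demand, and Gallego et al. [7], who also allow convex costs. Our regularity condition is a form of the increasing generalized failure rate property of Lariviere and Porteus [8]. The new difficulty here is that CPs respond differently to an implicitly defined load.

We pass from Jacobians to global statements with the theorem of Gale and Nikaido [9], in the form given by Moré and Rheinboldt [10]. Harks [11] studies uniqueness in atomic splittable congestion games, where players choose their flows directly.

### 2.3 Comparative Statics of Aggregative Games

Acemoglu and Jensen [12] sign changes in equilibrium aggregates that are additively separable up to a monotone transformation. The load in our model need not have this form. Our proof of Theorem 3 first freezes the load. It then applies the share-function method of Cornes and Hartley [13] and Nocke and Schutz [14], and compares extreme fixed points as in Milgrom and Roberts [15].

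## 3. Macroscopic Network Model

### 3.1 The Physical System

We use the model of [1]. An ISP of capacity $\mu$ carries the traffic of CPs $\mathcal N=\{1,\dots,n\}$. A total throughput, or *load*, $\theta$ produces the utilization $\phi=\Phi(\theta,\mu)$, which is strictly increasing in $\theta$. Each user of CP $i$ then obtains the throughput $\lambda_i(\phi)$. We fix $\mu$, write $\Lambda_i(\theta)\triangleq\lambda_i(\Phi(\theta,\mu))$, and call $(\Lambda_1,\dots,\Lambda_n)$ a *network*.

**Assumption 1.** For some $\bar\theta\in(0,\infty]$, each $\Lambda_i$ is positive and twice continuously differentiable on $(0,\bar\theta)$, with $\Lambda_i'<0$ and $\Lambda_i(\theta)\to0$ as $\theta\to\bar\theta$.

Given user populations $m_i>0$, the load solves

$$\theta=\sum_k\theta_k,\qquad \theta_k\triangleq m_k\Lambda_k(\theta).\tag{1}$$

The function $\theta-\sum_km_k\Lambda_k(\theta)$ has a positive derivative, is negative near $0$, and is positive near $\bar\theta$. Hence the load is unique and is a $C^2$ function of the log-populations $x_i\triangleq\log m_i$.

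We describe CP $i$'s sensitivity to congestion by three functions of $\theta$:

$$e_i\triangleq-\frac{\theta\Lambda_i'}{\Lambda_i},\qquad \eta_i\triangleq\frac{\theta e_i'}{e_i},\qquad \kappa_i\triangleq\frac{-\theta^2\Lambda_i''}{\Lambda_i-\theta\Lambda_i'}=\frac{e_i\eta_i}{1+e_i}-e_i.$$

Here $e_i>0$ is the load-elasticity of throughput, $\eta_i$ is the elasticity of $e_i$, and $\kappa_i$ measures the concavity of $\Lambda_i$. At the solution of (1), we define

$$r_i\triangleq\frac{\theta_i}{\sum_k(1+e_k)\theta_k},\qquad \sigma_i\triangleq e_ir_i,\qquad\text{so that}\quad\sum_k(r_k+\sigma_k)=1.\tag{2}$$

**Lemma 1.** *Let $w_i\triangleq-\Lambda_i'(\theta)$, $c_i\triangleq\theta\Lambda_i''/\Lambda_i'=\eta_i-1-e_i$ and $\bar c\triangleq\sum_k\sigma_kc_k$. Then*

$$\frac{\partial\log\theta}{\partial x_i}=r_i,\qquad \frac{\partial\log\theta_i}{\partial x_i}=1-\sigma_i,\qquad \sigma_i=\frac{w_im_i}{1+\sum_kw_km_k},\tag{3}$$

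$$J_{ij}\triangleq\frac{\partial\log\sigma_i}{\partial x_j}=\delta_{ij}-\sigma_j+(c_i-\bar c)\,r_j.\tag{4}$$

Lemma 1 shows that $\sigma_i\in(0,1)$ is the fraction of CP $i$'s marginal growth that is lost to the congestion it causes. We call it the *congestion share* of CP $i$.

### 3.2 Compatible Throughput Functions

**Definition 1 (Compatibility).** A network is *compatible* if, at every load $\theta\in(0,\bar\theta)$,

$$\eta_j\ge0\quad\text{and}\quad\kappa_i\le\big(1+\sqrt{\eta_j}\big)^2\qquad\text{for all } i,j\in\mathcal N.\tag{5}$$

**Theorem 1 (Congestion Effect).** *For a nonempty $\mathcal S\subseteq\mathcal N$, let*

$$B=\sum_{i\in\mathcal S}r_i,\quad X=\sum_{k\notin\mathcal S}(r_k+\sigma_k),\quad \bar\eta=\frac1B\sum_{i\in\mathcal S}r_i\eta_i,\quad \bar\kappa=\frac1X\sum_{k\notin\mathcal S}(r_k+\sigma_k)\kappa_k,$$

*with $\bar\kappa=0$ if $\mathcal S=\mathcal N$. The principal minor of $J$ on $\mathcal S$ is*

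$$\det J_{\mathcal S}=X^2+(1+\bar\eta-\bar\kappa)\,BX+\bar\eta\,B^2.\tag{6}$$

*Moreover, the following statements are equivalent.*

1. *The network is compatible.*
2. *All principal minors of $J$ are nonnegative at all populations.*
3. *All diagonal entries of $J$ are nonnegative at all populations.*

Statement 3 concerns one CP at a time: its congestion share does not fall when its own population grows. Theorem 1 shows that this property already controls the joint response of every group of CPs.

**Corollary 1 (Compatible Families).** *Suppose that $\eta_i\ge0$ everywhere for all $i$. The network is compatible if all $\Lambda_i$ are convex, or if $|\sqrt{\eta_i}-\sqrt{\eta_j}|\le2$ for all $i,j$ at every load.*

*The constant $2$ is optimal. The network $\Lambda_i=\exp(-\beta_i\theta^{k_i})$ with $\beta_i,k_i>0$ is compatible if and only if $\sqrt{k_{\max}}-\sqrt{k_{\min}}\le2$.*

For $\lambda_i=e^{-\beta_i\phi}$, all the $\eta_i$ coincide. Compatibility then says only that $\theta\,\partial\Phi/\partial\theta$ is nondecreasing in $\theta$, whatever the values of $\beta_i$. This covers $\Phi=\theta/\mu$, which is used in [1], and the queueing form $\Phi=\theta/(\mu-\theta)$.

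## 4. Subsidization Competition

### 4.1 Regular Markets

A *market* on a network consists of a price $p>0$, a cap $q\ge0$, and, for each CP, a per-unit profitability $v_i>0$ and a demand function $m_i(\cdot)$.

**Assumption 2.** Each $m_i(\cdot)$ is continuously differentiable and nonincreasing, with $m_i(p)>0$.

CP $i$ chooses $s_i\in[0,q]$, attracts the population $m_i(p-s_i)$, and earns $U_i=(v_i-s_i)\theta_i$. The ISP's revenue is $R=p\theta$, and the welfare measure of [1] is $W=\sum_iv_i\theta_i$. An equilibrium always means a pure Nash equilibrium. Assumptions 1 and 2 are in force throughout.

With $h_i\triangleq-m_i'/m_i$, we define

$$E_i(s)\triangleq(v_i-s)\,h_i(p-s),\qquad \pi_i(s)\triangleq1-\frac1{\max\{1,E_i(s)\}}.$$

For $s<v_i$, the quantity $E_i$ is the magnitude of the elasticity of CP $i$'s population with respect to its margin $v_i-s$.

**Definition 2 (Regularity).** CP $i$ is *regular* if $E_i(s)>E_i(s')$ whenever $0\le s<s'\le q$ and $E_i(s')>1$. A market is regular if all its CPs are.

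Equivalently, $\pi_i$ is nonincreasing, and strictly decreasing where it is positive. Regularity does not involve the network or the other CPs. If $m_i$ is log-concave, then $h_i$ is nondecreasing, so CP $i$ is regular for all $p$, $q$ and $v_i$.

**Lemma 2.** *The marginal utility $u_i=\theta_i[E_i(s_i)(1-\sigma_i)-1]$ has the same sign as $\pi_i(s_i)-\sigma_i$. Hence every equilibrium satisfies, for all $i$,*

$$s_i>0\ \Rightarrow\ \pi_i(s_i)\ge\sigma_i,\qquad s_i<q\ \Rightarrow\ \pi_i(s_i)\le\sigma_i.\tag{7}$$

Lemma 2 rewrites the first-order conditions of [1, Theorem 3] so that demand and congestion appear on opposite sides. We call a profile that satisfies (7) *stationary*.

### 4.2 Uniqueness of Equilibrium

**Theorem 2 (Uniqueness and Deregulation).** *For any network, the following statements are equivalent.*

1. *The network is compatible.*
2. *Every regular market on it has exactly one equilibrium.*
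3. *For every regular market on it with cap $\hat q$, and every cap $q<\hat q$ with all else fixed, the revenue at any equilibrium under $q$ is at most the revenue at any equilibrium under $\hat q$.*

*If they hold, the equilibrium of a regular market is its only stationary profile. If they fail, some regular market on the network has a continuum of equilibria.*

Theorem 2 reduces a hypothesis on all pairs of $n$-dimensional profiles to inequalities in the single variable $\theta$. It does not require $U_i$ to be concave in $s_i$, whereas (P) does.

**Example 1.** The numerical market of [1, Section 5] has eight CPs, with $m_i(t)=e^{-\alpha_it}$ and $\Lambda_i=e^{-\beta_i\theta}$. There is one CP for each choice of $\alpha_i,\beta_i\in\{2,5\}$ and $v_i\in\{0.5,1\}$. Theorem 2 gives a unique equilibrium for all $p$ and $q$. However, (P) fails for every $p>0$ and $q>0$.

To see this, take $\mathbf s=\mathbf 0$. Each of the two CPs with $(\alpha_i,v_i)=(5,1)$ has a smallest congestion share among the four CPs with its value of $\beta_i$. So one of these two has $\sigma_i<1/8$. Since $c_k=-e_k=-\beta_k\theta$, equation (4) gives

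$$J_{ii}=1-2\sigma_i+\sigma_i\sum_k\sigma_k\beta_k/\beta_i\le1+\sigma_i/2.$$

Differentiating $u_i=\theta_i[5(1-s_i)(1-\sigma_i)-1]$ at $\mathbf s=\mathbf 0$ yields

$$\frac1{\theta_i}\frac{\partial u_i}{\partial s_i}=(1-\sigma_i)(15-25\sigma_i)-25\sigma_iJ_{ii}\ge\frac78\cdot\frac{95}8-\frac{25}8\cdot\frac{17}{16}>0.$$

But (P), applied to profiles that differ only in coordinate $i$, requires $u_i$ to decrease in $s_i$.

The demand condition is also tight, in the following sense.

**Lemma 3.** *If a CP is not regular, there are a compatible one-CP network and subsidies $0\le a<b\le q$ such that both $a$ and $b$ maximize its utility over $[a,b]$.*

### 4.3 Dynamics of the Load in Equilibrium

**Theorem 3 (Equilibrium Dynamics).** *Fix the demand functions and an arbitrary network, which need not be compatible.*

1. *In a regular market, the loads of the stationary profiles have a least and a greatest element. Both are weakly higher in any regular market with $\hat p\le p$, $\hat q\ge q$ and $\hat v_i\ge v_i$ for all $i$.*
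2. *If the network is compatible, or if both of these markets satisfy (P), then their unique equilibria satisfy $\hat\theta\ge\theta$ and $\hat\phi\ge\phi$.*
3. *Fix $p$ and the $v_i$. Suppose that the market is regular for caps near $q_0$, that $\mathbf s(q)$ is a continuous family of equilibria, and that (P) holds in a neighborhood of $\mathbf s(q_0)$. Then $\phi$ and $R$ are nondecreasing in $q$ near $q_0$.*

Part 3 gives the conclusions of [1, Corollary 1] on $\phi$ and $R$, with regularity in place of off-diagonal monotonicity. Part 2 makes them global. The remaining conclusion of that corollary is that every subsidy is nondecreasing. It can fail without off-diagonal monotonicity, so our proof cannot proceed through individual subsidies.

**Example 2.** Let $\Lambda_i=e^{-\beta_i\theta}$ with $\boldsymbol\beta=(1,1,6)$, and let $\mathbf v=(53/34,\,3,\,1)$ and $q=1$. Take $m_i(t)=A_ie^{-t}$, with the $A_i$ chosen so that $\mathbf s=(1/2,1,0)$ yields the throughputs $(1/4,1/4,1/2)$.

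Then $\boldsymbol\sigma=(1/18,1/18,2/3)$ and $\boldsymbol\pi=(1/18,1/2,0)$, so $\mathbf s$ is the equilibrium. By (4), $J_{12}=19/162$ and $J_{11}=1+J_{12}$. For caps near $1$, the equilibrium is given by $s_2=q$, $s_3=0$ and $\pi_1=\sigma_1$. Hence

$$\frac{ds_1}{dq}=\frac{\sigma_1J_{12}}{\pi_1'-\sigma_1J_{11}}<0.$$

**Regulatory Implications:** A regulator who knows that demands are log-concave and that the network satisfies (5) can predict the direction of the change in load without knowing any CP's profitability (by Theorems 2 and 3). A cut in one CP's subsidy is not evidence that deregulation has reduced traffic (by Example 2).

## 5. ISP Revenue and System Welfare

### 5.1 Impact of the Cap on Revenue

**Theorem 4 (Revenue Growth).** *Suppose that the network is compatible and that, at the price $p$, the market is regular for every cap. Then there is a threshold $q^*\in[0,\max_iv_i)$ such that $\phi$ and $R$ are strictly increasing in $q$ on $[0,q^*]$, and the equilibrium is the same for all $q\ge q^*$.*

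*If these hypotheses hold at every price in a set $\mathcal P$, then $\sup_{p\in\mathcal P}R(p,q)$ is nondecreasing in $q$.*

The last statement covers an ISP that re-optimizes its price after deregulation.

In Theorem 2, the failure of revenue monotonicity is shown with a CP that is indifferent among its subsidies. If several CPs may have the same throughput function, no indifference is needed.

**Theorem 5 (Revenue Reversal).** *Suppose that a network is not compatible. Then there is a regular market, all of whose CPs have throughput functions taken from that network, with the following property. On an open interval of caps, it has a continuously differentiable family of strict equilibria $\mathbf s(q)$ with $dR/dq<0$.*

By part 3 of Theorem 3, condition (P) fails near these equilibria.

### 5.2 Impact of the Cap on Welfare

**Theorem 6 (Welfare).** *Consider a regular market with cap $\hat q$ on a compatible network. Let $q<\hat q$, with all else fixed.*

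1. *We have $W(\hat q)\ge(v_{\min}/v_{\max})\,W(q)$. This factor cannot be improved, even for two CPs with exponential demands and $\Lambda_1=\Lambda_2=e^{-\theta}$.*
2. *If all CPs have the same demand function and the same throughput function, then $W(\hat q)\ge W(q)$.*

Ma [1, Corollary 2] expresses the sign of $dW/dq$ through derivatives of the equilibrium. Theorem 6 gives guarantees in terms of the primitives.

**Regulatory Implications:** In regular markets on compatible networks, the ISP gains from every relaxation of a binding cap (by Theorem 4). Welfare need not follow, because a CP with low profitability and price-sensitive users can crowd out more valuable traffic, even at an unchanged access price (by Theorem 6).

## 6. Issues and Model Limitations

Compatibility is exact as a guarantee over all regular markets. A particular market on an incompatible network may still have a unique equilibrium. For the smaller class of log-concave demands, we prove only that (5) is sufficient.

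Condition (P) concerns a single market and does not presuppose regularity, so it may cover markets that Theorem 2 does not. We also assume more smoothness than [1], namely $\Lambda_i\in C^2$ and $\Lambda_i'<0$.

Like [1], we study one ISP of fixed capacity, and $W$ counts the CPs' gross profit rather than user surplus. We do not analyze capacity planning or convergence to equilibrium.

## 7. Conclusions

Across regular markets, uniqueness of equilibrium and monotonicity of the ISP's revenue in the cap are the same property of the network. That property is the pairwise condition (5). It holds for the exponential model of [1] with any number of CPs and any positive parameters. The welfare gain from deregulation depends further on how the CPs differ.

## Appendix: Proofs

**Proof of Lemma 1:** We have $\partial\log\theta_k/\partial x_j=\delta_{kj}-e_k\,\partial\log\theta/\partial x_j$. Differentiating (1) therefore gives

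$$\Big(\theta+\sum_ke_k\theta_k\Big)\frac{\partial\log\theta}{\partial x_j}=\theta_j.$$

This proves the first two identities in (3). The third follows from $e_k\theta_k=\theta w_km_k$.

Next, $\partial\log(w_km_k)/\partial x_j=\delta_{kj}+c_kr_j$. The third identity then yields $J_{ij}=\delta_{ij}+c_ir_j-\sum_k\sigma_k(\delta_{kj}+c_kr_j)$, which is (4). ∎

**Proof of Theorem 1:** Let $\sigma_{\mathcal S}=\sum_{i\in\mathcal S}\sigma_i$. By (4), $J_{\mathcal S}=I+YZ^T$, where $Y$ has rows $(-1,\,c_i-\bar c)$ and $Z$ has rows $(\sigma_i,\,r_i)$ for $i\in\mathcal S$. Since $\det(I+YZ^T)=\det(I_2+Z^TY)$,

$$\begin{aligned}\det J_{\mathcal S}&=(1-\sigma_{\mathcal S})\Big(1+\sum_{i\in\mathcal S}r_ic_i-B\bar c\Big)+B\Big(\sum_{i\in\mathcal S}\sigma_ic_i-\sigma_{\mathcal S}\bar c\Big)\\&=(1-\sigma_{\mathcal S})\Big(1+\sum_{i\in\mathcal S}r_ic_i\Big)-B\sum_{k\notin\mathcal S}\sigma_kc_k.\end{aligned}$$

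We simplify the three terms.

- By (2), $1-\sigma_{\mathcal S}=X+B$.
- Since $r_ic_i=r_i\eta_i-r_i-\sigma_i$, we have $1+\sum_{i\in\mathcal S}r_ic_i=X+B\bar\eta$.
- Since $e_kc_k=(1+e_k)\kappa_k$, we have $\sum_{k\notin\mathcal S}\sigma_kc_k=X\bar\kappa$.

Thus $\det J_{\mathcal S}=(X+B)(X+B\bar\eta)-BX\bar\kappa$, which is (6).

*1 ⇒ 2.* Under (5), we have $\bar\eta\ge\min_j\eta_j\ge0$ and $\bar\kappa\le(1+\sqrt{\min_j\eta_j})^2$. Hence

$$\det J_{\mathcal S}=\big(X-B\sqrt{\bar\eta}\big)^2+BX\Big[\big(1+\sqrt{\bar\eta}\big)^2-\bar\kappa\Big]\ge0.$$

*2 ⇒ 3.* Diagonal entries are principal minors.

*3 ⇒ 1.* Suppose that (5) fails at a load $\theta$. Every split of $\theta$ into positive parts $\theta_k$ is attained, by the populations $m_k=\theta_k/\Lambda_k(\theta)$. We apply (6) with $\mathcal S=\{j\}$.

If $\eta_j<0$ for some $j$, let $\theta_k\to0$ for all $k\ne j$. Then $J_{jj}\to\eta_j/(1+e_j)^2<0$. For $n=1$, this is the value of $J_{jj}$.

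Otherwise all the $\eta_k$ are nonnegative, and $\kappa_i>(1+\sqrt{\eta_j})^2$ for some $i,j$. Here $i\ne j$, because $\kappa_j<\eta_j$. Put $\rho=(\kappa_i-1-\eta_j)/2>\sqrt{\eta_j}$. Choose splits with $(1+e_i)\theta_i=\rho\,\theta_j$, and let any other parts tend to $0$. Then $X/B\to\rho$ and $\bar\kappa\to\kappa_i$, so $J_{jj}/B^2\to\eta_j-\rho^2<0$.

In both cases statement 3 fails. ∎

**Proof of Corollary 1:** Convexity of $\Lambda_i$ gives $\kappa_i\le0$. In general, the arithmetic–geometric mean inequality gives

$$\kappa_i=\eta_i+1-\frac{\eta_i}{1+e_i}-(1+e_i)\le\big(\sqrt{\eta_i}-1\big)^2,$$

with equality when $1+e_i=\sqrt{\eta_i}$. If $\sqrt{\eta_i}\le2+\sqrt{\eta_j}$, then $|\sqrt{\eta_i}-1|\le1+\sqrt{\eta_j}$, and (5) follows.

For $\Lambda_i=\exp(-\beta_i\theta^{k_i})$, we have $\eta_i=k_i$, and $e_i=\beta_ik_i\theta^{k_i}$ takes every positive value. If $\sqrt{k_i}>2+\sqrt{k_j}$, then (5) fails at the load where $e_i=\sqrt{k_i}-1$. ∎

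**Proof of Lemma 2:** The formula for $u_i$ follows from (3) and $dx_i/ds_i=h_i(p-s_i)$. If $E_i\le1$, then both $u_i$ and $\pi_i-\sigma_i$ are negative. If $E_i>1$, then $u_i=\theta_iE_i(\pi_i-\sigma_i)$. So (7) is the first-order condition on $[0,q]$. ∎

The next lemma supplies the demands used in our constructions.

**Lemma 4.** *Let $p,q>0$ and $x^-<x^+$, and let $f:[x^-,x^+]\to(0,1)$ be continuous and strictly decreasing. There is a regular CP whose log-population $x(s)$ is an increasing $C^1$ diffeomorphism from $[0,q]$ onto $[x^-,x^+]$, and which satisfies $\pi(s)=f(x(s))$.*

**Proof of Lemma 4:** Define

$$G(x)=\int_{x^-}^x(1-f),\qquad v=\frac q{1-e^{-G(x^+)}},\qquad s(x)=v\big(1-e^{-G(x)}\big).$$

Then $s(x^-)=0$, $s(x^+)=q$ and $s'(x)=(v-s)(1-f)>0$. Let $x(s)$ be the inverse function, set $m(p-s)=e^{x(s)}$, and extend $\log m$ by its tangent lines outside $[p-q,p]$. Then $E=(v-s)x'(s)=1/(1-f)$. Hence $\pi(s)=f(x(s))$, which is strictly decreasing. ∎

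**Proof of Theorem 2:** *1 ⇒ 2.* By Brouwer's theorem, the map that projects $\mathbf s+\mathbf u(\mathbf s)$ onto $[0,q]^n$ has a fixed point. This point is stationary.

Every stationary profile $\mathbf s$ is an equilibrium. Indeed, $\sigma_i$ is nondecreasing in CP $i$'s own subsidy by Theorem 1, so $\pi_i-\sigma_i$ is nonincreasing in it. By (7) and Lemma 2, $U_i(\cdot,\mathbf s_{-i})$ is nondecreasing on $[0,s_i]$ and nonincreasing on $[s_i,q]$.

For uniqueness, we use the following theorem [9, 10]. If $F:\mathbb R^n\to\mathbb R^n$ is differentiable and all principal minors of its Jacobian are everywhere positive, then for any $\mathbf x\ne\mathbf x'$ some $i$ satisfies $(x_i-x_i')(F_i(\mathbf x)-F_i(\mathbf x'))>0$.

The Jacobian of $\mathbf x\mapsto\boldsymbol\sigma(\mathbf x)$ is $\mathrm{diag}(\boldsymbol\sigma)J$, whose principal minors are nonnegative by Theorem 1. Add $\varepsilon I$ with $\varepsilon>0$. Each principal minor becomes a monic polynomial in $\varepsilon$ with nonnegative coefficients, so it is positive. The theorem therefore applies to $F=\boldsymbol\sigma+\varepsilon\mathbf x$. For fixed $\mathbf x\ne\mathbf x'$, one index works along a sequence $\varepsilon\to0$. This index satisfies

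$$x_i\ne x_i'\quad\text{and}\quad(x_i-x_i')\big(\sigma_i(\mathbf x)-\sigma_i(\mathbf x')\big)\ge0.\tag{8}$$

Now let $\mathbf s\ne\mathbf s'$ be stationary, with log-populations $\mathbf x$ and $\mathbf x'$. By symmetry, suppose that $s_k>s_k'$ for some $k$. Then $\pi_k(s_k)\ge\sigma_k>0$, so $h_k(p-s_k)>0$ and $x_k>x_k'$. Thus $\mathbf x\ne\mathbf x'$.

Take $i$ as in (8), and relabel the profiles if necessary so that $x_i>x_i'$. Then $s_i>s_i'$, and (7) and regularity give

$$\sigma_i(\mathbf x)\le\pi_i(s_i)<\pi_i(s_i')\le\sigma_i(\mathbf x').$$

This contradicts (8).

*1 ⇒ 3.* Each cap has a single stationary profile. So the claim follows from part 1 of Theorem 3, whose proof does not use the present theorem.

*If 1 fails, then 2 and 3 fail.* By Theorem 1, $J_{jj}(\mathbf x^0)<0$ for some $j$ and $\mathbf x^0$. Fix $p,\hat q>0$.

Give each CP $k\ne j$ the demand $m_k(t)=e^{x_k^0+p-t}$ and the profitability $v_k=1$. Then $E_k\le1$, so CP $k$ is regular and $s_k=0$ is strictly dominant.

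The function $f=\sigma_j(\cdot,\mathbf x^0_{-j})$ is strictly decreasing on a small closed interval around $x^0_j$. Construct CP $j$ from $f$ by Lemma 4, with cap $\hat q$. When the others play $0$, we have $u_j\equiv0$. Hence, under any cap $q\le\hat q$, every $s_j\in[0,q]$ gives an equilibrium.

By (3), the load is strictly increasing in $s_j$. So the equilibrium $s_j=\hat q/2$ under the cap $\hat q/2$ has a higher revenue than the equilibrium $s_j=0$ under the cap $\hat q$. ∎

**Proof of Lemma 3:** There are $s<s'$ with $\pi(s')>0$ and $\pi(s)\le\pi(s')$. We may assume that $\pi>0$ on $[s,s']$. Otherwise, move $s$ up to the last point of this interval at which $\pi=\pi(s')/2$.

On this interval, $x$ has a positive derivative with respect to the subsidy, and $F(x)=x+\log(v-s(x))$ has derivative $\pi(s(x))$. So $F$ is not strictly concave. It therefore lies weakly below its chord on some nondegenerate subinterval $[x(a),x(b)]$. The chord has a slope $\sigma^*\in(0,1)$.

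Take $\Lambda(\theta)=\theta^{-\sigma^*/(1-\sigma^*)}$, which is convex with $\eta=0$ and hence compatible. Then $\log\theta=(1-\sigma^*)x$ and $\log U=F(x)-\sigma^*x$. On the subinterval, this is maximal at both endpoints. ∎

**Proof of Theorem 3:** We reduce (7) to one equation in the load.

*Step 1: One CP.* For $a>0$, consider the following conditions on $b\in[0,q]$:

$$b>0\ \Rightarrow\ \pi_i(b)\ge a\,m_i(p-b),\qquad b<q\ \Rightarrow\ \pi_i(b)\le a\,m_i(p-b).\tag{9}$$

The ratio $\pi_i(b)/m_i(p-b)$ is continuous, nonincreasing, and strictly decreasing where it is positive. So (9) has exactly one solution $b_i(a)$, which is nonincreasing in $a$. It is continuous in $a$, because its graph is closed and $[0,q]$ is compact.

Put $M_i(a)=m_i(p-b_i(a))$. This function is continuous and nonincreasing, with values in $[m_i(p),m_i(p-q)]$.

The product $aM_i(a)$ is nondecreasing. To see this, let $a<a'$. The claim is clear if $b_i(a)=b_i(a')$. If $b_i(a)>b_i(a')$, then (9) gives

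$$aM_i(a)\le\pi_i(b_i(a))\le\pi_i(b_i(a'))\le a'M_i(a').$$

*Step 2: A scalar equation.* For a trial load $\theta$, let $w_i=-\Lambda_i'(\theta)$ and

$$H_\theta(y)=y+\sum_iw_iy\,M_i(w_iy).$$

This is jointly continuous and strictly increasing in $y$. It tends to $0$ as $y\to0$ and exceeds $1$ at $y=1$. So $H_\theta(y)=1$ has a unique root $y(\theta)$, which is continuous in $\theta$. Define

$$\Gamma(\theta)=\theta-\sum_iM_i\big(w_i\,y(\theta)\big)\Lambda_i(\theta).$$

The zeros of $\Gamma$ are exactly the loads of the stationary profiles. Indeed, let $\mathbf s$ be stationary with load $\theta$, and put $y=1/(1+\sum_kw_km_k)$. By (3), condition (7) is condition (9) with $a=w_iy$. Hence $s_i=b_i(w_iy)$, $H_\theta(y)=1$ and $\Gamma(\theta)=0$.

Conversely, if $\Gamma(\theta)=0$, the profile $s_i=b_i(w_iy(\theta))$ has load $\theta$. The equation $H_\theta=1$ then gives $\sigma_i=w_iy(\theta)m_i$, so the profile is stationary.

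The function $\Gamma$ is continuous, negative near $0$ and positive near $\bar\theta$. It therefore has a least and a greatest zero.

*Step 3: Comparison for one CP.* Hats refer to the second market. We claim that

$$\hat p-\hat b_i(a)\le p-b_i(a),\quad\text{and hence}\quad\hat M_i(a)\ge M_i(a).\tag{10}$$

Drop the index, and suppose that $\hat t=\hat p-\hat b>t=p-b$. Then $s^\circ=p-\hat t$ satisfies $\hat b\le s^\circ<b$. In particular, $b>0$ and $\hat b<\hat q$. Also,

$$\hat E(\hat b)=(\hat v-\hat b)h(\hat t)\ge(v-s^\circ)h(\hat t)=E(s^\circ).$$

By (9) and regularity,

$$a\,m(\hat t)\ge\hat\pi(\hat b)\ge\pi(s^\circ)>\pi(b)\ge a\,m(t).$$

This is impossible, because $m$ is nonincreasing.

*Step 4: Part 1.* By (10), $\hat H_\theta\ge H_\theta$, so $\hat y(\theta)\le y(\theta)$. Hence

$$\hat M_i(w_i\hat y)\ge\hat M_i(w_iy)\ge M_i(w_iy),\tag{11}$$

and so $\hat\Gamma\le\Gamma$. Below the least zero of $\Gamma$, both functions are negative. At the greatest zero of $\Gamma$, we have $\hat\Gamma\le0$, so $\hat\Gamma$ has a zero at least as large.

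*Step 5: Parts 2 and 3.* Any two stationary profiles satisfy $(s_i-s_i')(u_i(\mathbf s)-u_i(\mathbf s'))\ge0$ for all $i$. So (P) allows only one stationary profile. It is an equilibrium, because (P) makes each $U_i$ concave in $s_i$. Compatibility gives the same conclusion by the implication 1 ⇒ 2 of Theorem 2. Part 2 now follows from part 1.

For part 3, note that Steps 1 and 2 remain valid when CP $i$ has its own strategy interval $[l_i,q_i]$. Raising $q_i$ weakly raises $b_i(a)$, so Step 4 applies to such a change as well. Take

$$l_i=\max\{0,s_i(q_0)-\delta\},\qquad q_i=\min\{q,s_i(q_0)+\delta\},$$

with $\delta>0$ small enough that (P) holds on these boxes. For $q$ near $q_0$, the profile $\mathbf s(q)$ lies in its box and is an equilibrium of the restricted game. By (P), it is the only stationary profile there. Its load is therefore nondecreasing in $q$. ∎

**Proof of Theorem 4:** Let $\mathbf s^*$ be the equilibrium under the cap $\bar q=\max_iv_i$, and put $q^*=\max_is_i^*$. If $s_i^*>0$, then $E_i(s_i^*)>1$, so $s_i^*<v_i$. Thus $q^*<\bar q$, and $\pi_i\le\sigma_i$ at $\mathbf s^*$ for all $i$. Hence $\mathbf s^*$ is stationary, and so is the equilibrium, under every cap $q\ge q^*$.

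Let $q<q^*$ and $\hat q>q$. Let $\mathbf s$ be the equilibrium under $q$, with load $\theta$. Some CP has $\pi_i(s_i)>\sigma_i$, since otherwise $\mathbf s$ would be stationary under $\bar q$ and equal to $\mathbf s^*$.

This CP has $s_i=q$ and $h_i(p-q)>0$. With $a=w_iy(\theta)$, it also has $\pi_i(q)>a\,m_i(p-q)$. So $\hat b_i(a)>q$ and $\hat M_i(a)>M_i(a)$. By (11), $\hat\Gamma(\theta)<0$. The unique zero of $\hat\Gamma$ therefore exceeds $\theta$.

The last statement follows by taking suprema over $p$. ∎

**Proof of Theorem 5:** A violation of (5) involves at most two throughput functions. So there is an incompatible two-CP network made from the given functions, possibly with one function used twice. By Theorem 1, we can label its CPs $0$ and $1$ so that $J_{11}<0$ at some point $\mathbf x^0$.

Below, $J$, $r$ and $\sigma$ denote values for this two-CP network at $\mathbf x^0$, unless arguments are shown. By (4),

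$$r_1J_{10}-r_0J_{11}=-r_1\sigma_0-r_0(1-\sigma_1)<0,\quad\text{so}\quad r_1J_{10}/J_{11}>r_0.\tag{12}$$

Split CP $1$ into $L$ copies, each with log-population $x_1^0-\log L$. The load and $\bar c$ are unchanged. By (4), the diagonal entry of each copy is $1+(J_{11}-1)/L$. Fix $L$ so that this is positive. Then fix $\delta>0$ so that these entries remain positive on the closed cube of radius $\delta$ around the new vector of log-populations.

Let $\xi\in[-\delta,\delta]$ denote the deviation of a copy's log-population from the center, and set

$$f(\xi)=\frac{\sigma_1}{L}\,e^{J_{11}\xi/2}.$$

Shrink $\delta$ so that $f<1$. Fix $p>0$, and construct each copy from $f$ by Lemma 4 with cap $1$. Let $s^\circ\in(0,1)$ be the subsidy at which $\xi=0$, and fix $q_0\in(s^\circ,1)$.

Give CP $0$ the exponential demand $m_0(p-s)=\exp(x_0^0+\delta(s-q_0))$. Under any cap $q\le1$, all profiles lie in the cube. Choose $v_0$ so large that $\pi_0$ exceeds CP $0$'s congestion share at all such profiles. Then $s_0=q$ is strictly dominant.

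Put $\zeta=\delta(q-q_0)$. When all copies choose the same $\xi$, their marginal utilities vanish exactly when

$$\log\sigma_1(x_0^0+\zeta,\,x_1^0+\xi)-\log\sigma_1(\mathbf x^0)-J_{11}\xi/2=0.$$

At $(\zeta,\xi)=(0,0)$, the equation holds and its $\xi$-derivative is $J_{11}/2\ne0$. The implicit function theorem gives a $C^1$ solution $\xi(\zeta)$ with $\xi'(0)=-2J_{10}/J_{11}$.

For $q$ near $q_0$, the corresponding subsidies lie in $(0,q)$. For each copy, $\pi$ minus the congestion share is strictly decreasing in its own subsidy. So these profiles are strict equilibria. By (3) and (12),

$$\frac{d\log\theta}{d\zeta}\Big|_{\zeta=0}=r_0-2r_1J_{10}/J_{11}<-r_0<0.$$

By continuity, $dR/dq<0$ near $q_0$. ∎

**Proof of Theorem 6:** Hats refer to the equilibrium under $\hat q$. By Theorem 3, $\hat\theta\ge\theta$.

*Part 1.* We have $\hat W\ge v_{\min}\hat\theta\ge v_{\min}\theta\ge(v_{\min}/v_{\max})W$.

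For tightness, fix $v_1\ge v_2$ and take a large $K$. Let $\Lambda_1=\Lambda_2=e^{-\theta}$ and

$$m_1(t)=Ke^{(p-t)/v_1},\qquad m_2(t)=e^{K(p-t)},\qquad q=0,\qquad\hat q=\frac{\log(K\log K)}K.$$

Since $E_1\le1$, CP $1$ plays $0$. Then $\theta e^\theta=m_1+m_2\in[K+1,\,K+K\log K]$, so $\theta\sim\log K$ uniformly in $s_2$ as $K\to\infty$.

Also, $\sigma_2\le\theta/(1+\theta)$. For large $K$, this gives $E_2(1-\sigma_2)\ge K(v_2-\hat q)/(1+\theta)>1$, so CP $2$ plays the cap. Its share of the load is $1/(K+1)$ under $q$ and $\log K/(1+\log K)$ under $\hat q$. Hence $\hat W/W\to v_2/v_1$.

*Part 2.* Let $z_i=\theta_i/\theta=m_i/\sum_km_k$. Then $\sigma_i=z_i\,e(\theta)/(1+e(\theta))$, where the common elasticity $e(\theta)$ is nondecreasing by (5). The total population $\theta/\Lambda(\theta)$ is weakly higher under $\hat q$.

Within one equilibrium, all CPs solve (9) with the same value of $a$. By (10), $v_k\ge v_i$ implies $s_k\ge s_i$ and $\hat s_k\ge\hat s_i$.

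Call $i$ a *gainer* if $\hat z_i>z_i$. A gainer has $\hat m_i>m_i$, $\hat s_i>s_i$ and $\hat\sigma_i>\sigma_i$. Therefore

$$\pi_i(s_i)>\pi_i(\hat s_i)\ge\hat\sigma_i>\sigma_i,$$

which forces $s_i=q$. If $v_k\ge v_i$, then $s_k=q$ as well, and $\hat z_k\ge\hat z_i>z_i=z_k$. So $k$ is also a gainer.

If there is no gainer, then $\hat{\mathbf z}=\mathbf z$. Otherwise, let $v^*$ be the least profitability of a gainer. Then

$$\sum_iv_i(\hat z_i-z_i)=\sum_i(v_i-v^*)(\hat z_i-z_i)\ge0,$$

because every term on the right is nonnegative. In both cases, $\hat W=\hat\theta\sum_iv_i\hat z_i\ge W$. ∎
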